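\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\HH}{\mathrm{H}}
\newcommand{\II}{\mathrm{I}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bN}{\mathbf{N}}
\newcommand{\tV}{\tilde{\mathbf{V}}}
\newcommand{\tU}{\tilde{\mathbf{U}}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cC}{\mathcal{C}}
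\newcommand{\cG}{\mathcal{G}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}

\title{Separate Compression for Lossless Prediction:\\
Ideal Rates on Finite Full-Support Sources\\ Require a Nilpotent Symmetry}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A compressor that serves only invariant tasks can store a maximal invariant and discard the rest.
When the data are split between two sensors that encode separately, neither sensor can compute that invariant.
We study this problem for i.i.d.\ sources $(U,V)$ with full support on finite alphabets, and for task sets under which no two symbols of a sensor are interchangeable.
The sensors then need at least $\HH[U|V]$ and $\HH[V|U]$ bits per sample.
We prove that both bounds can be met at once only if a nilpotent group preserves the source and the tasks, and the orbits of $U$ and $V$ under this group are independent.
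No algebraic structure is assumed of the tasks or the encoders.
Conversely, such a group suffices if it is abelian of squarefree exponent.
Nonabelian groups also occur: every finite nilpotent group embeds in one whose relative poses can be stored at these rates, for an open set of distributions.
\end{abstract}

\section{Introduction}

Large datasets are often recorded in pieces.
A vehicle carries several cameras, and a radio telescope has many antennas.
Each device compresses its own stream, while downstream predictions depend on how the streams relate to one another.
Often the tasks need the relative pose of two recordings and are invariant to their common pose.

For a single encoder, the value of invariance is understood.
Dubois, Bloem-Reddy, Ullrich and Maddison \cite{dubois} showed that lossless prediction of all invariant tasks costs exactly the entropy of a \emph{maximal invariant} $M(X)$, a function that indexes the classes of equivalent inputs.
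Their encoder sees all of $X$.
If $X=(U,V)$ is split between two sensors, the information to be discarded is a joint property of the two streams, and it is unclear how either sensor could discard it.

A classical example shows that this is sometimes possible.
Let $U$ and $V$ be correlated fair bits, and let the tasks be invariant to flipping both.
K\"orner and Marton \cite{km79} let the two sensors apply the same linear hash.
Each then sends only what it would need to send if the predictor already had the other's raw data.
We call this pair of rates \emph{ideal}.
The example has a visible symmetry, and its code is built from that symmetry.
It leaves open whether other encoders, such as learned ones, could reach the ideal rates on problems with no algebraic structure, or with a symmetry such as the rotations of a cube.

We show that algebraic structure is necessary, and identify its type.
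The results concern two sensors, finite full-support sources, and task sets under which no two symbols of a sensor are interchangeable.
Our contributions are:
\begin{itemize}[noitemsep,leftmargin=*]
\item We prove that ideal rates force a nilpotent group of symmetries under which the orbits of $U$ and $V$ are independent (Theorem~\ref{thm:main}).
\item We show that such a group suffices when it is abelian of squarefree exponent (Theorem~\ref{thm:abelian}). This gives an exact criterion for several families of problems (Corollary~\ref{cor:exact}).
\item We construct codes with ideal rates over nilpotent groups of arbitrarily large class. So no smaller subgroup-closed family can replace the nilpotent groups (Theorem~\ref{thm:nonabelian}).
\item We determine the finite groups whose relative poses can be stored at ideal rates for every full-support distribution (Corollary~\ref{cor:groups}).
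\end{itemize}

\section{Rate-invariance and distributed coding background}

Let $X=(U,V)$ have law $p$ on a finite set $\cU\times\cV$.
Following \cite{dubois}, a task set is given by an equivalence relation on inputs, and contains every label whose conditional law is constant on equivalence classes.
Let $M$ be a maximal invariant of the relation.
Every function on $\cU\times\cV$ is a maximal invariant of some relation, so no group is involved yet.
By Proposition~1 of \cite{dubois}, the worst excess log loss of a representation $Z$ over all invariant tasks is $\HH[M(X)|Z]$.

The sensors observe a batch $(\bU,\bV)$ of $n$ i.i.d.\ samples.
We write $\bM=(M(U_i,V_i))_{i\le n}$, and ask that the worst excess loss per sample vanish.

\begin{definition}\label{def:ach}
A pair $(R_1,R_2)$ is \emph{achievable} if there are messages $A=a_n(\bU)$ and $B=b_n(\bV)$ with
\[
\HH[A]\le nR_1+o(n),\qquad \HH[B]\le nR_2+o(n),\qquad \HH[\bM|A,B]=o(n).
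\]
\end{definition}

By Fano's inequality, this covers fixed-length codes that recover $\bM$ with vanishing error.
It also covers randomized fixed-length codes, after fixing a seed.
We make two standard assumptions.

\begin{assumption}[Full support]\label{as:support}
$p(u,v)>0$ for all $u,v$.
\end{assumption}

\begin{assumption}[No interchangeable symbols]\label{as:reduced}
The matrix $(M(u,v))_{u,v}$ has distinct rows and distinct columns.
\end{assumption}

Under these assumptions, Han and Kobayashi \cite{hk} showed that achievable pairs satisfy
\begin{equation}\label{eq:hk}
R_1\ge \HH[U|V],\qquad R_2\ge \HH[V|U].
\end{equation}
Slepian--Wolf coding \cite{sw} meets either bound alone, at total rate $\HH[U,V]$.
We call $(\HH[U|V],\HH[V|U])$ the \emph{ideal rates}.
Their sum is smaller than the Slepian--Wolf total by
\[
I_0:=\II[U;V].
\]
When they are achievable, \eqref{eq:hk} is the whole rate region.

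Our running example is the \emph{relative-pose problem} $(G,\nu)$.
Here $G$ is a finite group, $U$ is uniform on $G$, and $M=U^{-1}V$ is independent of $U$ with a full-support law $\nu$.
The tasks are those invariant to $(u,v)\mapsto(\gamma u,\gamma v)$.
Both ideal rates equal $\HH[M]$, the single-encoder rate of \cite{dubois}.

\section{Ideal rates require a nilpotent symmetry}

The argument turns a code into a random symmetry of the batch, then into an approximate group, and finally into a nilpotent group acting on one sample.
This section gives the statements and the ideas.
Full proofs are in Appendices~\ref{app:prelim} and~\ref{app:necessity}.

\subsection{Symmetries of a task set}

\begin{definition}
A \emph{symmetry} is a pair $\gamma=(\alpha,\beta)$ of permutations of $\cU$ and $\cV$ such that $M(\alpha u,\beta v)=M(u,v)$ and $p(\alpha u,\beta v)=p(u,v)$ for all $u,v$.
The symmetries form a group $\Gamma$.
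A subgroup $L\le\Gamma$ has \emph{independent orbits} if the random orbits $LU$ and $LV$ are independent.
\end{definition}

The orbits $LU$ and $LV$ are maximal invariants for the two sensors taken separately.
So independent orbits mean that the sensors are correlated only through their relative pose.
Since $V$ is uniform on its orbit given $(LU,LV)$, the condition is equivalent to $\II[LU;V]=0$.

Symmetries define a \emph{pose channel}, with input $\gamma\in\Gamma$ and output $(\gamma U,V)$.
If $\gamma$ is a random element of a subgroup $L$, independent of $(U,V)$, then
\begin{equation}\label{eq:cap}
\II[\gamma;\gamma U,V]=I_0-\II[\gamma U;V]\le I_0-\II[LU;V],
\end{equation}
with equality when $\gamma$ is uniform on $L$.
Thus $L$ has independent orbits exactly when inputs from $L$ can carry $I_0$ bits.

\subsection{From an arbitrary code to an approximate group}

Call a sequence of sets $\cC\subseteq\Gamma^n$ \emph{decodable} if $\HH[\xi\,|\,\xi\bU,\bV]=o(n)$, uniformly over random $\xi\in\cC$ that are independent of $(\bU,\bV)$.
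A \emph{$K$-approximate subgroup} is a set $\cC=\cC^{-1}$ that contains the identity and whose product set $\cC^2$ is covered by $K$ left translates of $\cC$.

\begin{proposition}\label{prop:approx}
Under Assumptions~\ref{as:support} and~\ref{as:reduced}, suppose that the ideal rates are achievable.
Then there are $2^{o(n)}$-approximate subgroups $\cC\subseteq\Gamma^n$ with $\log|\cC|=nI_0+o(n)$, such that the product set $\cC^m$ is decodable for each fixed $m$.
\end{proposition}

To see where the group comes from, draw a second batch $(\bU',\bV')$ with the same messages and the same $\bM$.
At ideal rates, fixing $(\bU,\bU')$ makes $\bV\mapsto\bV'$ essentially a bijection between two product measures.
The main difficulty is to show that this bijection acts one coordinate at a time.
A priori, changing $V_i$ could change some other $V'_j$ in a way that leaves $M(U'_j,V'_j)$ intact.

We exclude such silent changes in two passes.
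First, refreshing a fraction $\eta$ of the coordinates causes only $O(\eta n)$ of them.
Second, a positive density of silent changes at one sensor would reveal order $\eta n\log(1/\eta)$ bits about a hidden refresh at the other sensor.
The first pass allows only $O(\eta n)$ such bits.
Letting $\eta\to0$ gives a coordinatewise bijection, which turns out to be a symmetry.
Three batches give three symmetries, one nearly the product of the other two, and this yields the approximate group.

\subsection{The main theorem}

\begin{theorem}[Ideal rates force symmetry]\label{thm:main}
Under Assumptions~\ref{as:support} and~\ref{as:reduced}, if the ideal rates are achievable, then some nilpotent subgroup of $\Gamma$ has independent orbits.
\end{theorem}

In particular, if $U$ and $V$ are dependent and the problem has no nontrivial symmetry, then no encoders reach the ideal rates.

Nilpotency comes from a tension between size and decodability.
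Because $\cC$ is large, little is lost by requiring an element of $\cC^2$ to be trivial on a few random coordinates.
A commutator is trivial wherever either of its arguments is.
A long commutator of such elements is therefore supported on a sparse random set.
Decodability forces it to be trivial in almost every coordinate.

\section{Codes that achieve the ideal rates}

We now turn to sufficient conditions. Proofs are in Appendix~\ref{app:ach}.

\subsection{Orbit codes}

Given a subgroup $\cC\le\Gamma^n$, the \emph{orbit code} sends $A=\cC\bU$ and $B=\cC\bV$.
Each sensor stores a maximal invariant of its whole batch, and both use the same group.

\begin{proposition}\label{prop:orbit}
Let $\cC\le\Gamma^n$ be subgroups with $\log|\cC|\ge nI_0-o(n)$.
Suppose that an independent uniform $\xi\in\cC$ satisfies $\HH[\xi\,|\,\xi\bU,\bV]=o(n)$.
Then the orbit codes achieve the ideal rates.
\end{proposition}

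Random linear codes supply such subgroups.
This gives the following extension of the K\"orner--Marton scheme, in which the action need not be free or transitive.

\begin{theorem}\label{thm:abelian}
If an abelian subgroup of $\Gamma$ of squarefree exponent has independent orbits, then the ideal rates are achievable.
\end{theorem}

\subsection{Nonabelian orbit codes}

One might expect Theorem~\ref{thm:main} to hold with ``abelian'' in place of ``nilpotent''. It does not.

\begin{theorem}\label{thm:nonabelian}
Every finite nilpotent group embeds in a finite nilpotent group $G$ such that the relative-pose problem $(G,\nu)$ achieves the ideal rates for a nonempty open set of laws $\nu$.
For almost every $\nu$, the only subgroup of $\Gamma\cong G$ with independent orbits is $G$ itself.
\end{theorem}

We take $G$ to be a product of groups of unitriangular matrices, and place a linear code on each matrix entry.
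The result is a subgroup if coordinatewise products of codewords near the diagonal lie in the codes farther from it.
Random codes lack this property, and algebraic-geometry codes have it but need not have the right rates.
We obtain both by choosing each code at random between two algebraic-geometry codes.

\section{Examples and consequences}

Assumptions~\ref{as:support} and~\ref{as:reduced} hold throughout this section. Proofs are in Appendix~\ref{app:cor}.

\paragraph{When do the necessary and sufficient conditions meet?}
They meet whenever the alphabet leaves room only for cyclic groups of squarefree order.

\begin{corollary}\label{cor:exact}
Suppose that $|\cU|\le3$, or that $|\cU|$ is squarefree and the rows of $p$ are linearly independent.
Then the ideal rates are achievable if and only if a cyclic subgroup of $\Gamma$ of squarefree order has independent orbits.
In particular, if $p$ is an invertible matrix of squarefree size, they are achievable if and only if some relabeling of $\cU$ and $\cV$ makes both $p$ and $M$ circulant.
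\end{corollary}

\paragraph{Which augmentations can always be removed separately?}
For one encoder, the rate depends only on the equivalence classes. For two, the structure of the group matters.

\begin{corollary}\label{cor:groups}
Let $G$ be a finite group.
The problem $(G,\nu)$ achieves the ideal rates for every full-support $\nu$ if and only if $G$ is abelian of squarefree exponent.
If $G$ is not nilpotent, the laws $\nu$ for which it does so lie in finitely many proper affine subspaces.
\end{corollary}

So shared horizontal and vertical flips ($\Z_2^2$) can always be removed at ideal rates.
A shared rotation of a cube ($S_4$) almost never can.

\paragraph{Can unstructured encoders do better than group codes?}
For abelian symmetry at ideal rates, they cannot.
Quarter turns ($\Z_4$) give an explicit threshold.

\begin{corollary}\label{cor:codes}
If $\Gamma$ is abelian, then the ideal rates are achievable if and only if orbit codes achieve them.
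For $(\Z_4,\nu)$, they are achievable if and only if $\HH[M]\le2\HH[M\bmod2]$.
\end{corollary}

\section{Related work}

\paragraph{Compression for prediction.}
The formulation through invariant tasks and maximal invariants is from \cite{dubois}, which treats one encoder.
There, invariance is a modeling assumption.
Theorem~\ref{thm:main} derives a group invariance from the existence of a good pair of compressors.

\paragraph{Distributed computation of functions.}
Han and Kobayashi \cite{hk} proved \eqref{eq:hk}, and characterized the functions for which Slepian--Wolf coding is optimal on every full-support source.
Kuzuoka and Watanabe \cite{kw} extended this to other source classes.
Our question concerns the opposite extreme, where the sum-rate constraint disappears.
The scheme of \cite{km79} was extended by Ahlswede and Han \cite{ah}, and to abelian groups by Krithivasan and Pradhan \cite{kp}.
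Theorem~\ref{thm:abelian} uses their method of common linear codes, and the sufficiency of the $\Z_4$ condition is due to \cite{kp}.
Nair and Wang \cite{nw} proved converses for the binary sum.
The capacity of abelian group codes on symmetric channels was found by Como and Fagnani \cite{cf}, and limitations of nonabelian group codes were studied in \cite{forney,ipe}.
Those results assume a group code.
To our knowledge, no earlier converse extracts a group from arbitrary encoders for an arbitrary function.

\paragraph{Techniques.}
Conditionally independent copies follow Zhang and Yeung \cite{zy}.
Revealing a few random coordinates follows Montanari \cite{montanari}, and Lemma~\ref{lem:margin} uses the ``more capable'' comparison of \cite{km77}.
We rely on Marton's coupling inequality \cite{marton} and Tao's noncommutative Balog--Szemer\'edi--Gowers theorem \cite{tao}.
Corollary~\ref{cor:codes} uses the resolution of Marton's conjecture \cite{ggmt}.
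That commutators shrink supports is a classical device for permutation groups.
Products of algebraic-geometry codes were exploited in secret sharing by Chen and Cramer \cite{cc}.

\section{Discussion and outlook}

Within our assumptions, separate encoders reach the ideal rates only through a nilpotent symmetry that accounts for all dependence between the sensors.
When there is no such symmetry, the ideal point lies at a positive distance from the achievable region, because that region is closed.

The result has several limitations.
First, we do not compute this distance or the rest of the rate region.
Second, we assume finite alphabets and full support, so continuous rotation groups are not covered.
Third, a nilpotent group with independent orbits is not always sufficient, as $\Z_4$ shows.
We do not know whether the symmetries of a square allow ideal rates on an open set of laws, since our construction needs large fields.
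Finally, we make no claim about the running time of the codes.

\appendix

\section{Preliminaries}\label{app:prelim}

\subsection{Notation}

Logarithms are in base 2, and $c=\min_{u,v}p(u,v)$.
The letter $C$ denotes constants that depend only on $p$.
Maps and group elements act on sequences coordinatewise, and $\bW_T$ is the restriction of $\bW$ to $T\subseteq[n]$.
A \emph{random set of density $\delta$} contains each index independently with probability $\delta$, independently of all variables introduced before it.
Densities are fixed as $n\to\infty$ unless we say otherwise.

We write $F\preceq F'$, and say that $F'$ \emph{determines} $F$, if $\HH[F|F']=o(n)$.
We write $\bW\doteq\bW'$ if the expected Hamming distance between the sequences is $o(n)$.
On a fixed finite alphabet, Fano's inequality shows that $\bW\doteq\bW'$ implies $\bW\preceq\bW'$.

The \emph{weight} of an element of $\Gamma^n$ is its number of nonidentity coordinates.
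The subgroup $\Gamma^T$ consists of the elements that are trivial outside $T$.
By Assumption~\ref{as:reduced}, $\Gamma$ acts faithfully on each of $\cU$ and $\cV$.

\subsection{Standard facts and cited results}

\begin{enumerate}[label=(F\arabic*),leftmargin=*]
\item\label{f:han} Let $S$ be a random set of density $s$.
The function $\varphi(s)=\HH[\bW_S|F,S]$ has derivative $\sum_i\HH[W_i|F,S,\bW_{S\setminus i}]$, which is nonincreasing in $s$.
So $\varphi$ is concave, and $\varphi(s)\ge s\HH[\bW|F]$.
\item\label{f:copy} If $\bW,\bW'$ are conditionally i.i.d.\ given $F$ and $\bW\doteq\bW'$, then $\bW\preceq F$.
Indeed, $\HH[\bW|F]=\HH[\bW|F,\bW']$.
\item\label{f:event} If $\mu$ is supported on an event of $\pi$-probability $t$, then $\KL(\mu\|\pi)\ge\log(1/t)$.
\item\label{f:marton} (Marton \cite{marton}.) If $\pi$ is a product measure on at most $n$ coordinates, any $\mu$ can be coupled with $\pi$ at expected Hamming distance at most $\sqrt{n\,\KL(\mu\|\pi)}$.
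\item\label{f:tao} (Tao \cite[Theorem 5.4]{tao}.) Let $\cG$ be a finite subset of a group and $K\ge2$.
Suppose that $xy=x'y'$ has at least $|\cG|^3/K$ solutions in $\cG$.
Then there are a $K^{O(1)}$-approximate subgroup $\cC$ and an element $z$ with $|\cC|\le K^{O(1)}|\cG|$ and $|\cG\cap z\cC|\ge K^{-O(1)}|\cG|$.
The implied constants are absolute.
\item\label{f:pfr} (Gowers, Green, Manners and Tao \cite{ggmt}.) In an abelian group of exponent $e$, a finite nonempty set $\cC$ with $|\cC^2|\le K|\cC|$ is covered by $(2K)^{O(e^3)}$ cosets of a subgroup of size at most $|\cC|$.
\item\label{f:ag} (Algebraic-geometry codes \cite{stichtenoth}.) Let $q\ge9$ be a square prime power.
For arbitrarily large $n$ there are linear codes $E_x\subseteq\F_q^n$, increasing in $x\in(0,1)$, with three properties.
Coordinatewise products of words of $E_x$ and $E_y$ lie in $E_{x+y}$ when $x+y<1$.
A nonzero word of $E_x$ has at most $xn$ zeros.
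The projection of $E_x$ to any set of at most $xn-2n/(\sqrt q-2)$ coordinates is onto.
\end{enumerate}
For \ref{f:ag}, take curves with $n+1$ rational points and $n/\text{genus}\to\sqrt q-1$.
Evaluate at $n$ of these points the functions whose only pole is at the last point, with order at most $xn$.
Surjectivity follows from Riemann--Roch.

\subsection{Two elementary lemmas}

Say that $\bW$ is \emph{spread given $F$} if $\E\,\KL(P_{\bW|F}\|\pi_F)=o(n)$ for product measures $\pi_F$ that give every symbol, in every coordinate, probability at least a constant $c'>0$.
The index set of $\bW$ may be a function of $F$.
If $F'\preceq F$, then $\bW$ is also spread given $(F,F')$.

\begin{lemma}\label{lem:test}
Let $\bW$ be spread given $F$, and let the sets of symbols $Q_i$ be functions of $F$. Then
\[
\E\,\#\{i:W_i\in Q_i\}\ge c'\,\E\,\#\{i:Q_i\ne\emptyset\}-o(n).
\]
\end{lemma}
\begin{proof}
The inequality holds without error under $\pi_F$. Apply \ref{f:marton} conditionally on $F$, and then Jensen's inequality.
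\end{proof}

\begin{lemma}\label{lem:cover}
Let $\cB,\cD\subseteq\Gamma^n$ be nonempty.
If $\cB$ is decodable and $|\cD\cB^{-1}|\le2^{o(n)}|\cB|$, then $\cD$ is decodable.
\end{lemma}
\begin{proof}
The left translates $z\cB$ are decodable with the same bound as $\cB$, since the receiver can apply $z^{-1}$ to its first output.
For uniform $z\in\cD\cB^{-1}$, each element of $\cD$ lies in $z\cB$ with probability at least $2^{-o(n)}$.
Since $|\cD|\le|\Gamma|^n$, some $2^{o(n)}$ translates cover $\cD$.
Revealing the first translate that contains the input costs $o(n)$ bits.
\end{proof}

\section{Proofs: necessity of a nilpotent symmetry}\label{app:necessity}

\subsection{Decoding with a margin}

We first reprove \eqref{eq:hk} in a form that tolerates erasures.

\begin{lemma}\label{lem:margin}
Suppose that $\bM\preceq(A,B)$, and let $T$ be a random set of density $\delta\le c/2$. Then
\[
\bV\preceq(B,\bU),\qquad \bV\preceq(B,T,\bU_{T^c},\bM_{T^c}),\qquad \bV\preceq(B,T,\bV_{T^c}).
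\]
The same holds with the sensors exchanged.
\end{lemma}
\begin{proof}
Let $V$ have an arbitrary law $\pi$, and draw $U$ from $p(\cdot|V)$.
Since $P(U=u,V=v)\ge c\pi(v)$, concavity of entropy gives $P(U=u)\HH[M|U=u]\ge c\,\HH[M(u,V)]$.
The values $(M(u,V))_u$ identify $V$. Summing over $u$ therefore gives
\begin{equation}\label{eq:single}
\HH[M|U]\ge c\,\HH[V].
\end{equation}
Applying \eqref{eq:single} conditionally proves the first claim:
\[
o(n)\ge\HH[\bM|B,\bU]\ge\sum_i\HH[M_i|B,\bU,\bV_{<i}]\ge c\sum_i\HH[V_i|B,\bU_{\ne i},\bV_{<i}]\ge c\,\HH[\bV|B,\bU].
\]

Let $O$ be $(U,M)$, erased with probability $\delta$. For every law of $V$, \eqref{eq:single} gives
\[
\II[V;O]=(1-\delta)\bigl(\II[V;U]+\HH[M|U]\bigr)\ge(1-\delta)(1+c)\,\II[V;U]\ge\II[V;U].
\]
In $\HH[\bV|B,\bU]$, replace $U_i$ by $O_i$, one index at a time.
If $F$ denotes $B$ and the other $n-1$ observations, the entropy decreases by $\II[V_i;O_i|F]-\II[V_i;U_i|F]\ge0$.
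This proves the second claim. The third follows from it by data processing.
\end{proof}

For the rest of this appendix, fix codes that achieve the ideal rates.
Lemma~\ref{lem:margin} gives $\HH[B|\bU]\ge n\HH[V|U]-o(n)$.
Hence $\HH[B]=n\HH[V|U]+o(n)$ and $\II[B;\bU]=o(n)$, and likewise for $A$.
With $Z=(A,B,\bM)$, it follows that
\begin{equation}\label{eq:basic}
\HH[\bU|A]=nI_0+o(n),\qquad \II[\bU;Z|A]=o(n).
\end{equation}

Let $(\bU',\bV')$ be a conditionally independent copy of $(\bU,\bV)$ given $Z$.
Write $\mathsf U=(\bU,\bU')$ and $\mathsf V=(\bV,\bV')$.
By \eqref{eq:basic}, $\II[\bU';\bU,\bV|A]=o(n)$. Therefore
\begin{equation}\label{eq:markov}
\II[\bU';\bV|\bU]=o(n),\qquad \HH[\bU'|\bU]=nI_0+o(n).
\end{equation}
Every statement proved about this quadruple remains true if we exchange the sensors, or exchange primed and unprimed variables.

\subsection{The two copies are related locally}

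Put $r=c/4$, and let $T$ be a random set of density $\delta\le r$.
To \emph{refresh $\bV$ on $T$} is to draw a conditionally independent copy $(\tV,\tV')$ of $\mathsf V$ given $(\mathsf U,T,\bV_{T^c})$.
The quadruple $(\mathsf U,\tV,\tV')$ has the original law and is independent of $T$.
The set of \emph{silent changes} is
\[
J=\{j\notin T:\tilde V'_j\ne V'_j\}.
\]
For $j\notin T$,
\begin{equation}\label{eq:silent}
M(U'_j,\tilde V'_j)=M(U_j,\tilde V_j)=M(U_j,V_j)=M(U'_j,V'_j).
\end{equation}
Define $S_j=\{u:M(u,\tilde V'_j)=M(u,V'_j)\}$ for $j\notin T$, and $S_j=\cU$ for $j\in T$.
Then $U'_j\in S_j$ for every $j$, and $S_j\ne\cU$ exactly when $j\in J$.

Let $R$ be a further random set, of density $r$.
Apply the second claim of Lemma~\ref{lem:margin} to $(\bU',\tV')$, with erasures on $T\cup R$.
The message of $\tV'$ is $b_n(\tV)$, and \eqref{eq:silent} supplies the unerased values of $M$. We obtain
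\begin{equation}\label{eq:determined}
\tV'\preceq(\tV,\bV',T,R,\bU'_{R^c}).
\end{equation}

\begin{lemma}\label{lem:lip}
$\E|J|\le C\delta n+o(n)$.
\end{lemma}
\begin{proof}
Consider $\Delta=\II[\bU'_R;\bV,\tV,\tV'\,|\,\bV',T,R,\bU'_{R^c}]$.
In the chain rule, $\bV$ contributes $o(n)$ by \eqref{eq:markov}.
Next, $\tV$ contributes at most $\delta n\log|\cV|$, and $\tV'$ contributes $o(n)$ by \eqref{eq:determined}.

The prior law of $\bU'_R$ is $\prod_{j\in R}p(\cdot|V'_j)$.
Its posterior is supported on $\prod_{j\in R}S_j$, which has prior mass at most $(1-c)^{|J\cap R|}$.
By \ref{f:event}, $\Delta\ge c\,\E|J\cap R|=cr\,\E|J|$.
\end{proof}

\begin{lemma}[Locality]\label{lem:local}
$\E|J|=o(n)$. Consequently, $\bV'_{T^c}\preceq(\mathsf U,T,\bV_{T^c})$.
\end{lemma}
\begin{proof}
Fix $\eta\in(0,1)$, and form $D$ by keeping each element of $R$ independently with probability $\eta$.
Refresh $\bU'$ on $D$: using fresh randomness, draw $(\tU,\tU')$ from the law of $\mathsf U$ given $(\mathsf V,D,\bU'_{D^c})$.
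By Lemma~\ref{lem:lip} with the roles exchanged, the expected Hamming distance between $\bU$ and $\tU$ is at most $C\eta n+o(n)$.

Put $F=(\mathsf V,T,R,\tU,\tU')$.
The refreshed quadruple is independent of $(T,R,D)$.
So, given $F$, the set $D$ is still an $\eta$-thinning of $R$.
We bound $\Delta=\II[D;\tV,\tV'|F]$ in two ways.

\emph{Upper bound.}
Since $\tU'=\bU'$ outside $R$, \eqref{eq:determined} gives $\tV'\preceq(\tV,F)$. So
\[
\Delta\le\HH[\tV|F]-\HH[\tV|F,D]+o(n).
\]
By the construction of $\tV$ and \eqref{eq:markov},
\[
\HH[\tV|F,D]\ge\HH[\tV|F,D,\mathsf U]=\HH[\bV_T|\mathsf U,T,\bV_{T^c}]\ge\delta n\HH[V|U]-o(n).
\]
Bounding entropy by cross-entropy, and comparing $\tU$ with $\bU$,
\[
\HH[\tV|F]\le\E\sum_{j\in T}\log\frac1{p(\tilde V_j|\tilde U_j)}\le\delta n\HH[V|U]+C\eta n+o(n).
\]
Thus $\Delta\le C\eta n+o(n)$.

\emph{Lower bound.}
The set $D_0=\{j:\tilde U'_j\notin S_j\}$ is a function of $(F,\tV')$.
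It is contained in $D$, because $\tilde U'_j=U'_j\in S_j$ outside $D$.
By \ref{f:event}, $\Delta\ge\log(1/\eta)\,\E|D_0|$.

Given all variables drawn before it, $\tU'_D$ is spread.
Indeed, its expected divergence from $\prod_{j\in D}p(\cdot|V'_j)$ is
\[
\II[\bU'_D;\bV\,|\,\bV',D,\bU'_{D^c}]\le\II[\bU';\bV|\bV']=o(n).
\]
Lemma~\ref{lem:test} with $Q_j=\cU\setminus S_j$ gives
\[
\E|D_0|\ge c\,\E|J\cap D|-o(n)=cr\eta\,\E|J|-o(n).
\]

Together, the two bounds give $\limsup_n\E|J|/n\le C/\log(1/\eta)$.
The law of $J$ does not depend on $\eta$, so we may let $\eta\to0$.
The last claim follows from \ref{f:copy}.
\end{proof}

\subsection{The two copies differ by a symmetry}

\begin{lemma}\label{lem:beta}
There is a random sequence $\beta$ of $n$ maps $\cV\to\cV$ such that $\bV'\doteq\beta\bV$, $\beta\preceq\mathsf U$ and $\beta\preceq\mathsf V$.
\end{lemma}
\begin{proof}
\emph{Construction.}
Let $\varphi(s)=\HH[\mathsf V_S|\mathsf U,S]$ as in \ref{f:han}, and let $h=\HH[V|U]$.
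By \eqref{eq:markov}, $\varphi(1)\ge nh-o(n)$.
By Lemma~\ref{lem:local}, $\varphi(1-r)\le(1-r)nh+o(n)$.
Concavity gives $\varphi(s)\le snh+o(n)$, uniformly in $s\le1-r$.
If $s=s_n\to0$ slowly enough, then $\varphi'(s)\le\varphi(s)/s\le nh+o(n)$.

Let $P=(S,\mathsf V_S)$ at this density, so that $\HH[P]=o(n)$. Then
\begin{align*}
\sum_i\HH[V_i,V'_i|\mathsf U,P]&\le\varphi'(s)\le nh+o(n),\\
\sum_i\HH[V_i|\mathsf U,P]&\ge\HH[\bV|\mathsf U,P]\ge nh-o(n).
\end{align*}
Hence $\sum_i\HH[V'_i|\mathsf U,P,V_i]=o(n)$.
Let $\beta_i(v)$ be a most likely value of $V'_i$ given $(\mathsf U,P)$ and $V_i=v$.
Then $\bV'\doteq\beta\bV$ and $\beta\preceq\mathsf U$.

\emph{Determination by $\mathsf V$.}
Let $D$ be a random set of density $r$.
Draw a conditionally independent copy $(\tU,\tU',\tilde\beta)$ of $(\mathsf U,\beta)$ given $(\mathsf V,D,\bU_{D^c})$.
Put $F=(\mathsf U,\tU,D)$.
By Lemma~\ref{lem:local}, $\tU'_{D^c}\doteq\bU'_{D^c}$.
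Since $\tU'$ has message $a_n(\tU)$, the third claim of Lemma~\ref{lem:margin} gives $\tU'\preceq F$.
Therefore $(\beta,\tilde\beta)\preceq F$.

We claim that $\bV$ is spread given $F$.
Define a reference law for $(F,\bV)$ by keeping the law of $(\mathsf U,D)$, drawing each $V_i$ from $p(\cdot|U_i)$, and then drawing $\tilde U_i$ from $p(\cdot|V_i)$ for $i\in D$.
By the chain rule and convexity, the divergence of the true law from the reference law is at most
\[
\II[\bU';\bV|\bU]+\II[\bU_D;\bV'\,|\,\bV,D,\bU_{D^c}]=o(n).
\]
Under the reference law, $\bV$ given $F$ is a product measure with symbol probabilities at least $c^2$.
This proves the claim.

Now $\beta\bV\doteq\bV'\doteq\tilde\beta\bV$.
Lemma~\ref{lem:test} with $Q_i=\{v:\beta_i(v)\ne\tilde\beta_i(v)\}$ gives $\beta\doteq\tilde\beta$.
By \ref{f:copy}, $\beta\preceq(\mathsf V,D,\bU_{D^c})$.
Using \ref{f:han} and $\HH[\bU|\mathsf V]=n\HH[U|V]-o(n)$, we get
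\begin{align*}
\HH[\beta|\mathsf V]-o(n)&\le\II[\beta;\bU_{D^c}|\mathsf V,D]\\
&\le(1-r)\bigl(n\HH[U|V]-\HH[\bU|\mathsf V,\beta]\bigr)\le(1-r)\HH[\beta|\mathsf V]+o(n).
\end{align*}
So $\beta\preceq\mathsf V$.
\end{proof}

\begin{lemma}\label{lem:sym}
There is a random $g\in\Gamma^n$ such that
\[
(\bU',\bV')\doteq(g\bU,g\bV),\quad g\preceq\mathsf U,\quad \II[g;\bU,\bV]=o(n),\quad \HH[g]=nI_0+o(n).
\]
\end{lemma}
\begin{proof}
Lemma~\ref{lem:beta} for the other sensor gives maps $\alpha$ with $\bU'\doteq\alpha\bU$.
Put $g=(\alpha,\beta)$.
Each of $\mathsf U$ and $\mathsf V$ determines $g$, so \eqref{eq:markov} gives
\begin{equation}\label{eq:double}
\II[g;\bV|\bU]+\II[g;\bU|\bV]=o(n).
\end{equation}

For a law $\mu$ on $\cU\times\cV$, let
\[
\psi(\mu)=\KL\bigl(\mu\,\|\,\mu(u)p(v|u)\bigr)+\KL\bigl(\mu\,\|\,\mu(v)p(u|v)\bigr).
\]
This function is continuous.
If it vanishes, then $\mu(u)/p(u)=\mu(v)/p(v)$ for all $u,v$, so $\mu=p$.
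By compactness, for each $\varepsilon>0$ there is $C_\varepsilon$ such that $\KL(\mu\|p)\le\varepsilon+C_\varepsilon\psi(\mu)$ for all $\mu$.

Apply this to the posterior of $(U_i,V_i)$ given $F_i=(g,\bU_{<i},\bV_{<i})$, and sum over $i$.
The chain rule gives
\[
\sum_i\II[F_i;U_i,V_i]=\II[g;\bU,\bV],\qquad \sum_i\II[F_i;U_i|V_i]\le\II[g;\bU|\bV],
\]
and likewise with the sensors exchanged.
By \eqref{eq:double}, $\II[g;\bU,\bV]\le\varepsilon n+o(n)$ for every $\varepsilon$.
So $\II[g;\bU,\bV]=o(n)$. The same argument gives $\II[g;\bU',\bV']=o(n)$.

Take a uniform index $i$, and any subsequential limit of the law of $(g_i,U_i,V_i,U'_i,V'_i)$.
In the limit, $g_i$ is independent of $(U_i,V_i)$, and also of $(U'_i,V'_i)$.
It maps the first pair to the second.
Both pairs have law $p$ and the same value of $M$.
So every possible value of $g_i$ pushes $p$ forward to $p$ and preserves $M$.
By full support it is a pair of bijections, and hence lies in $\Gamma$.
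We may therefore replace the coordinates of $g$ outside $\Gamma$ by the identity, which changes $o(n)$ coordinates in expectation.

Finally, given $\bU$, the variables $g$ and $\bU'$ determine each other.
So $\HH[g]=\HH[\bU'|\bU]+o(n)=nI_0+o(n)$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:approx}}

\emph{A decodable set.}
By Lemma~\ref{lem:margin}, $\bU\preceq(a_n(\bU'),\bV)$.
Hence $g\preceq(\bU',\bV)\preceq(g\bU,\bV)$.
By \ref{f:marton} and Lemma~\ref{lem:sym}, there is a batch $(\bU^*,\bV^*)\doteq(\bU,\bV)$ of law $p^n$ that is exactly independent of $g$.
Thus $g\preceq O$, where $O=(g\bU^*,\bV^*)$ is an output of the pose channel.

Let $\cG$ be the set of values $z$ of $g$ with $\E[-\log P(g=z|O)\,|\,g=z]\le\varepsilon_nn$.
If $\varepsilon_n\to0$ slowly enough, Markov's inequality gives $P(g\in\cG)\to1$.
The cross-entropy bound shows that $\cG$ is decodable.
By \eqref{eq:cap}, $|\cG|\le2^{nI_0+o(n)}$.

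\emph{Many products.}
Draw batches $(\bU_j,\bV_j)$, for $j=0,1,2$, conditionally i.i.d.\ given $Z$.
For $j<k$, let $g_{jk}$ be the symmetry that Lemma~\ref{lem:sym} attaches to batches $j$ and $k$.
By \eqref{eq:basic},
\[
\II[\bU_1,\bU_2;\bV_0|\bU_0]\le\II[\bU_1,\bU_2;Z|A]\le2\,\II[\bU;Z|A]=o(n).
\]
So $\bV_0$ is spread given $(\bU_0,\bU_1,\bU_2)$, and this triple determines all three symmetries.
We have $g_{12}g_{01}\bV_0\doteq\bV_2\doteq g_{02}\bV_0$.
Since $\Gamma$ acts faithfully on $\cV$, Lemma~\ref{lem:test} gives $g_{12}g_{01}\doteq g_{02}$. Moreover,
\[
\HH[g_{12},g_{01}]\ge\HH[\bU_0,\bU_2|\bU_1]-o(n)\ge2\HH[\bU|Z]-o(n)=2nI_0-o(n).
\]

With probability tending to one, $g_{12}$ and $g_{01}$ lie in $\cG$, and their product lies in a Hamming neighborhood $\cG^+$ of $\cG$ of radius $o(n)$.
By the entropy bound, at least $2^{2nI_0-o(n)}$ pairs in $\cG\times\cG$ have their product in $\cG^+$.
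In particular, $\log|\cG|=nI_0+o(n)$.
Since $|\cG^+|\le2^{nI_0+o(n)}$, Cauchy--Schwarz gives at least $2^{-o(n)}|\cG|^3$ solutions of $xy=x'y'$ in $\cG$.

\emph{The approximate group.}
Apply \ref{f:tao} to obtain $\cC$ and $z$.
The set $\cB=z^{-1}\cG\cap\cC$ is decodable, and both $\cB$ and $\cC$ have size $2^{nI_0+o(n)}$.
For fixed $m$, we have $|\cC^m\cB^{-1}|\le|\cC^{m+1}|\le2^{o(n)}|\cB|$.
By Lemma~\ref{lem:cover}, $\cC^m$ is decodable. \qed

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:nil}

Let $\cC$ be given by Proposition~\ref{prop:approx}.
Let $\xi$ be uniform on $\cC$, and let $O=(\xi\bU,\bV)$, so that $\xi\preceq O$.

We begin with two counting facts.
Let $\Lambda\le\Gamma^n$.
The set $\cC$ meets at least $2^{\HH[\xi\Lambda]}$ left cosets of $\Lambda$.
Each of them contains at least $|\cC^m\cap\Lambda|$ elements of $\cC^{m+1}$.
Therefore, uniformly in $\Lambda$,
\begin{equation}\label{eq:intersect}
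\log|\cC^m\cap\Lambda|\le\HH[\xi\,|\,\xi\Lambda]+o(n).
\end{equation}
Next, let $\cD\subseteq\Gamma^n$ be a fixed set containing the identity, and let $R$ be a random set of density $\rho<1$.
The probability that $\cD\cap\Gamma^R$ has an element of weight at least $w$ is at most $|\cD|\rho^w$. So
\begin{equation}\label{eq:thin}
\E\max\{\mathrm{weight}(z):z\in\cD\cap\Gamma^R\}=O_\rho(1+\log|\cD|).
\end{equation}

\begin{lemma}\label{lem:sparse}
Fix $m$, and let $R$ be a random set of density at most $c/2$.
The expected maximum weight in $\cC^m\cap\Gamma^R$ is $o(n)$.
\end{lemma}
\begin{proof}
All transition probabilities of the pose channel are at least $c$.
So it can be simulated from an erasure channel with erasure probability $c$.
For a random set $T$ of density $c$, this gives $\HH[\xi|T,\xi_{T^c}]\le\HH[\xi|O]=o(n)$.
By \eqref{eq:intersect}, $\E\log|\cC^m\cap\Gamma^T|=o(n)$.
Realize $R$ as the intersection of $T$ with a random set of density at most $1/2$, and apply \eqref{eq:thin} conditionally on $T$.
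\end{proof}

We now pass from $\cC$ to subgroups of $\Gamma$.
Fix $0<\varepsilon\le1/(2|\Gamma|)$, and let $R$ be a random set of density $1-\varepsilon$.
Draw a conditionally independent copy $\xi'$ of $\xi$ given $(R,\xi_{R^c})$. Put
\[
\zeta=\xi'^{-1}\xi\in\cC^2\cap\Gamma^R,\qquad \Sigma_i=\{\gamma\in\Gamma:P(\zeta_i=\gamma)\ge\varepsilon\}.
\]

\begin{lemma}\label{lem:family}
Let $\mathcal L$ be a family of subgroups of $\Gamma$.
Suppose that, for each such $\varepsilon$, the group $\langle\Sigma_i\rangle$ lies in $\mathcal L$ for all but $o(n)$ indices $i$.
Then some $L\in\mathcal L$ has independent orbits.
\end{lemma}
\begin{proof}
Let $L_i=\langle\Sigma_i\rangle$ and $\Lambda=\prod_iL_i$.
Since $\xi\Lambda=\xi'\zeta\Lambda$, conditional independence gives
\[
\HH[\xi\Lambda]\le\HH[\xi_{R^c}|R]+\HH[\xi\Lambda\,|\,R,\xi_{R^c},\xi']\le\varepsilon n\log|\Gamma|+\sum_i\HH[\zeta_iL_i].
\]
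We have $P(\zeta_i\notin L_i)\le\varepsilon|\Gamma|$.
By Fano's inequality, $\HH[\xi\Lambda]\le n\omega(\varepsilon)$, where $\omega(\varepsilon)\to0$ as $\varepsilon\to0$.

Given $\xi\Lambda$, the $i$th input lies in a known left coset of $L_i$.
The channel is memoryless, so \eqref{eq:cap} gives
\[
nI_0-o(n)\le\II[\xi;O]\le\HH[\xi\Lambda]+\sum_i\bigl(I_0-\II[L_iU;V]\bigr).
\]
Thus $\min_{L\in\mathcal L}\II[LU;V]\le\omega(\varepsilon)$. Let $\varepsilon\to0$.
\end{proof}

It remains to verify the hypothesis for the family of nilpotent subgroups.
Choose $k$ with $(1-\varepsilon)^k\le c/2$.
Take independent copies $(R^{(j)},\zeta^{(j)})$ of $(R,\zeta)$, for $j\le k$.
The left-normed commutator $[\zeta^{(1)},\dots,\zeta^{(k)}]$ lies in $\cC^m$, where $m$ depends only on $k$.
It is supported on $\bigcap_jR^{(j)}$.
By Lemma~\ref{lem:sparse}, its expected weight is $o(n)$.

If some $k$-fold left-normed commutator of elements of $\Sigma_i$ is nontrivial, then coordinate $i$ contributes at least $\varepsilon^k$ to this expectation.
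So all these commutators are trivial, for all but $o(n)$ indices $i$.

For such an index, $\langle\Sigma_i\rangle$ is nilpotent.
Indeed, the $(k-1)$-fold commutators of generators commute with every generator, so they are central.
We can then pass to the quotient by the center and induct on $k$.
Lemma~\ref{lem:family} completes the proof. \qed

\section{Proofs: achievability}\label{app:ach}

\subsection{Proof of Proposition~\ref{prop:orbit}}

Given $A=\cC\bU$, the batch $\bU$ is uniform on its orbit. Hence
\[
\HH[\bU|A]=\HH[\xi\bU|\bU]=\II[\xi;\xi\bU,\bU]\ge\II[\xi;\xi\bU,\bV]\ge nI_0-o(n).
\]
So $\HH[A]\le n\HH[U|V]+o(n)$.
The triples $(\xi,\xi\bU,\bV)$ and $(\xi,\bU,\xi^{-1}\bV)$ have the same law, so the same argument bounds $\HH[B]$.

Applying $\xi$ to both batches preserves their joint law and fixes $(\bM,A,B)$.
Thus $\bV$ is uniform on the orbit $B$ given $(\bM,A,B)$. It follows that
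\[
\HH[\bM|A,B]=\HH[\bM|A,\bV]\le\HH[\bU|A,\bV]=\HH[\bU|\xi\bU,\bV]\le\HH[\xi|\xi\bU,\bV].
\]
The last term is $o(n)$. \qed

\subsection{Proof of Theorem~\ref{thm:abelian}}

Write the subgroup as $L=\prod_j\F_{\ell_j}$, with primes $\ell_j$.
Let $\gamma=(\gamma_j)_j$ be uniform on $L$, and let $O=(\gamma U,V)$.
By \eqref{eq:cap}, the numbers $r_j=\II[\gamma_j;O|\gamma_{<j}]$ sum to $I_0$.

For each $j$, choose a uniformly random affine code in $\F_{\ell_j}^n$ with $2^{nr_j-o(n)}$ messages.
Distinct messages have independent uniform codewords.
So, with a suitable $o(n)$ slack, successive joint-typicality decoding recovers all messages with probability tending to one.
Fix such codes.
Their shifts are left translations, and can be removed without affecting decoding.
The product of the remaining linear codes is a subgroup of $L^n$ that satisfies Proposition~\ref{prop:orbit}. \qed

\subsection{Proof of Theorem~\ref{thm:nonabelian}}

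We first record a fact about relative-pose problems.
The identity $(\alpha u)^{-1}\beta v=u^{-1}v$ forces $\alpha$ and $\beta$ to be the same left multiplication. So $\Gamma\cong G$.
If $L\le G$ has independent orbits, then $P(U\in L|V=1)=P(U\in L)$, that is,
\begin{equation}\label{eq:hyper}
\nu(L)=|L|/|G|.
\end{equation}
For $L\ne G$, this is a proper affine condition on $\nu$.
This proves the last sentence of the theorem.

\emph{The group and the open set.}
A finite nilpotent group is a product of $\ell$-groups, for various primes $\ell$.
Each $\ell$-group embeds in the group of $(d+1)\times(d+1)$ upper unitriangular matrices over $\F_\ell$, for some $d\ge1$.
Put $\kappa=1/(d^2+1)$, and choose an even power $q\ge9$ of $\ell$ with
\[
2/(\sqrt q-2)<\kappa/8,\qquad \kappa\log q>8.
\]
Let $G$ be the product, over $\ell$, of the corresponding unitriangular groups over $\F_q$.

Order the above-diagonal entries of $M$ by factor, and within a factor by distance from the diagonal.
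For an entry $N$ at distance $j$, let $W$ denote all earlier entries.
We require
\begin{align}
&P(N=0)>(j^2-\tfrac14)\kappa,\qquad P(N=t\,|\,N\ne0)<2/q\quad\text{for all }t\ne0,\label{eq:c1}\\
&P(N=t\,|\,W=w)>\bigl(1-(j^2+\tfrac14)\kappa\bigr)/q\quad\text{for all }t,w.\label{eq:c2}
\end{align}
These conditions define an open set of full-support laws.
It is nonempty: take independent entries, each set to zero with probability $j^2\kappa$ and otherwise uniform.

\emph{A code for one entry.}
Using \ref{f:ag}, put $E^\pm=E_{(j^2\pm1/2)\kappa}$.
We construct a linear code $E^-\subseteq E\subseteq E^+$ with
\begin{equation}\label{eq:entry}
\log[\F_q^n:E]\le n\HH[N|W]+o(n),\qquad \bN\preceq(\bN+E,\bW).
\end{equation}

First, $\bN$ can be recovered from $\bN+E^-$ with probability tending to one.
Let $s=\lceil(j^2-\frac14)\kappa n\rceil$ and $s_0=\lfloor(j^2-\frac12)\kappa n\rfloor$.
By \eqref{eq:c1}, $\bN$ has at least $s$ zeros with probability tending to one.
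If another vector in its coset has $s$ zeros, then a nonzero word $y\in E^-$ agrees with $\bN$ on a set $S$ of size $s$.

Condition on the zero set of $\bN$, fix $S$, and let $t$ be the size of their intersection.
The word $y$ vanishes on this intersection, so $t\le s_0$.
Any $s_0+1$ coordinates identify a word of $E^-$, so there are at most $q^{s_0+1-t}$ candidates for $y$.
Each agrees with $\bN$ on $S$ with probability at most $(2/q)^{s-t}$.
Summing over $S$, the probability of such a competitor is at most $4^nq^{1-\kappa n/4}\to0$.

Second, $\bN+E^+$ is nearly uniform given $\bW$.
By \eqref{eq:c2}, we can generate $\bN$ given $\bW$ by marking each coordinate with probability $(j^2+\frac14)\kappa$, and drawing the unmarked coordinates uniformly.
With probability tending to one, at most $(j^2+\frac38)\kappa n$ coordinates are marked.
Then $E^+$ projects onto the marked coordinates, and the coset is exactly uniform.
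So, with probability tending to one, the observed coset has conditional probability at most $2/[\F_q^n:E^+]$.

By the law of large numbers, $P(\bN|\bW)\ge2^{-n\HH[N|W]-o(n)}$ with probability tending to one.
On these two events, $\bN$ lies in a list that is a function of $(\bN+E^+,\bW)$ and has size at most
\[
Q=2^{n\HH[N|W]+o(n)}/[\F_q^n:E^+].
\]
In particular, $Q\ge1$.
Take a random linear map $\lambda:\F_q^n\to\F_q^k$ that vanishes on $E^-$, with $k$ minimal subject to $q^k\ge nQ$.
With probability at least $1-1/n$, it separates $\bN$ from every list member outside $\bN+E^-$.
Hence $E=E^+\cap\ker\lambda$ satisfies \eqref{eq:entry} for some $\lambda$.

\emph{The subgroup.}
In one factor of $G$, let $E^{ab}$ be the code constructed for entry $(a,b)$.
Let $\cC$ be the set of sequences of unitriangular matrices whose $(a,b)$ entries form a word of $E^{ab}$, for all $a<b$.
For $i,j\ge1$,
\[
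(i^2+\tfrac12)+(j^2+\tfrac12)\le(i+j)^2-\tfrac12.
\]
So coordinatewise products of words of $E^{ab}$ and $E^{bb'}$ lie in $E^{ab'}$.
Thus $\cC$ is closed under multiplication, and is a subgroup.

In this factor, the sensors send $\cC\bU$ and $\cC\bV$.
For any representatives $\mathbf u,\mathbf v$ of these cosets, $\mathbf u\bM\mathbf v^{-1}\in\cC$.
The $(a,b)$ entry of this product is $\bM_{ab}$ plus a function of $\mathbf u$, $\mathbf v$ and entries of $\bM$ closer to the diagonal.
So the messages and the earlier entries reveal $\bM_{ab}+E^{ab}$.
By \eqref{eq:entry}, they determine $\bM_{ab}$.

For each factor, the construction works along an unbounded sequence of lengths.
Repeating long blocks, and sending a negligible remainder uncompressed, extends it to all lengths.
We may therefore combine the factors.
The chain rule then gives $\bM\preceq(A,B)$, and each sensor has rate at most $\sum\HH[N|W]=\HH[M]$. \qed

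\section{Proofs: consequences}\label{app:cor}

\begin{proof}[Proof of Corollary~\ref{cor:exact}]
Sufficiency follows from Theorem~\ref{thm:abelian}.
For necessity, take $L$ from Theorem~\ref{thm:main}. It acts faithfully on $\cU$.
If $|\cU|\le3$, it is a nilpotent subgroup of $S_3$, so it is cyclic of order at most 3.

Now suppose that the rows of $p$ are linearly independent.
The sum of the rows in each $L$-orbit is proportional to the law of $V$.
So there is only one orbit.
A transitive action of a nilpotent group is the product of transitive actions of its Sylow subgroups.
If $|\cU|$ is squarefree, each nontrivial Sylow $\ell$-subgroup acts faithfully on $\ell$ points.
Hence $L$ is cyclic of order $|\cU|$.

If $p$ is invertible, $L$ is also transitive on $\cV$.
Labeling both alphabets along a generator makes $p$ and $M$ circulant.
Conversely, circulant $p$ and $M$ have a transitive cyclic group of symmetries.
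\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:groups}]
The claim about non-nilpotent groups follows from Theorem~\ref{thm:main} and \eqref{eq:hyper}.
Sufficiency in the first claim is Theorem~\ref{thm:abelian} with $L=G$.

For necessity, let $\Phi$ be the Frattini subgroup of $G$.
Let $\nu$ be the equal mixture of the uniform laws on $\Phi$ and on $G$.
For this law, \eqref{eq:hyper} is equivalent to $L\Phi=G$, which forces $L=G$.
So $G$ is the only subgroup with independent orbits.
If the ideal rates are achievable, $G$ is nilpotent by Theorem~\ref{thm:main}.
Then $G/\Phi$ is abelian, of some squarefree exponent $e$.

We use the notation of Appendix~\ref{app:nil}.
The output law of the pose channel depends only on the coset of the input modulo $\Phi$.
So $\HH[\xi|\xi\Phi^n]\le\HH[\xi|O]=o(n)$.
By \eqref{eq:intersect}, $|\cC^m\cap\Phi^n|=2^{o(n)}$ for each fixed $m$.

For a fixed $m$, both $(\zeta^{(1)})^e$ and $[\zeta^{(1)},\zeta^{(2)}]$ lie in $\cC^m\cap\Phi^n$ and are supported on $R^{(1)}$.
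By \eqref{eq:thin}, their expected weights are $o(n)$.
Hence $\langle\Sigma_i\rangle$ is abelian of exponent dividing $e$, for all but $o(n)$ indices $i$.
By Lemma~\ref{lem:family}, some subgroup of this kind has independent orbits. That subgroup must be $G$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:codes}]
Suppose that the ideal rates are achievable, and take $\cC$ from Proposition~\ref{prop:approx}.
If $\Gamma$ is abelian, \ref{f:pfr} gives a subgroup $\cC_0$ with $|\cC_0|\le|\cC|$, and a coset with $|\cC\cap z\cC_0|\ge2^{-o(n)}|\cC|$.
By Lemma~\ref{lem:cover} with $\cB=z^{-1}\cC\cap\cC_0$, the subgroup $\cC_0$ is decodable.
Proposition~\ref{prop:orbit} applies to it.

For $\Z_4$, we have $I_0=2-\HH[M]$.
The subgroup $L=2\Z_4$ has $\II[LU;V]=1-\HH[M\bmod2]$.
The set $\cB=(\cC+\cC)\cap L^n$ is decodable, so \eqref{eq:cap} gives
\[
\log|\cB|\le n\bigl(I_0-\II[LU;V]\bigr)+o(n).
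\]
Doubling maps $\cC$ into $\cB$, and each of its fibers lies in a translate of $\cB$.
Thus $|\cC|\le|\cB|^2$, and $2\,\II[LU;V]\le I_0$.
This is the inequality $\HH[M]\le2\HH[M\bmod2]$.

Conversely, as in \cite{kp}, let both sensors apply one random homomorphism $\Z_4^n\to\Z_4^k$.
It kills a given element of order 4 with probability $4^{-k}$, and one of order 2 with probability $2^{-k}$.
There are $2^{n\HH[M]+o(n)}$ typical values of $\bM$, and at most $2^{n\HH[M|M\bmod2]+o(n)}$ of them have a given parity vector.
So each sensor can use the rate $\max\{\HH[M],\,2\HH[M|M\bmod2]\}$.
Under the stated inequality, this maximum is $\HH[M]$.
\end{proof}

\end{document}
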